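\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\Sym}{\mathfrak{S}}

\title{Limits of Closed-Form Design in Wasserstein Distributionally\\ Robust Control of Partially Observable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steady-state Wasserstein distributionally robust controller of Hakobyan and Yang is explicit except for one semidefinite program (SDP), which determines the worst-case covariance and the filter gain. They asked when this SDP has a closed-form solution. We settle the question for generic systems with $n$ states and $p\le n$ sensors. We allow a formula to use any finite number of arithmetic operations, radicals, and roots of polynomials of degree at most $d$; this covers Riccati equations of size up to $d/2$. For almost every instance with finite value, the least $d$ for which such a formula yields the optimal value, the optimizer, or the filter gain is $2^{\Theta(np\log(2n/p))}$. In particular, a single sensor already requires $d=n^{\Theta(n)}$. We also show that deciding whether the SDP has a finite value is polynomial-time equivalent to deciding strict feasibility of an arbitrary linear matrix inequality, even for stable diagonal systems with one sensor. The results concern exact solutions and nonsingular nominal covariances. A scalar example with Galois group $\Sym_6$ illustrates the obstruction.
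\end{abstract}

\section{Introduction}

Linear-quadratic control owes much of its influence to the form of its solutions. The linear-quadratic-Gaussian (LQG) controller comes from two Riccati equations, each of which is an eigenvalue problem. The same holds for $H_\infty$ control, where one further spectral test decides whether a given attenuation level is achievable~\cite{dgkf}. It is natural to ask whether a new robustness criterion admits a solution of this kind.

Wasserstein distributionally robust control (WDRC) guards against disturbance distributions close to a nominal one. When the state is measured, its penalty version is solved by a Riccati equation, and the worst-case distribution is explicit~\cite{kim}. Hakobyan and Yang~\cite{hy} treat partial observations by replacing the Wasserstein penalty with the Gelbrich bound. Their feedback gain again comes from a Riccati equation, but their Kalman filter needs a worst-case covariance, which is found by semidefinite programming (SDP). Their paper ends by asking for conditions under which this SDP can be solved in closed form.

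Similar covariance programs occur in Wasserstein estimation~\cite{soroosh,nguyen} and in distributionally robust LQG control~\cite{tas23,tas25,schobi}. These works prove the optimality of affine policies and compute them by SDP, Frank--Wolfe, or best-response iterations; temporally correlated noise is treated in~\cite{nylof}. The known obstructions are of other kinds. Conditional means are \#P-hard to compute under non-Gaussian noise~\cite{tas25}, and correlated ambiguity can lead to non-rational controllers~\cite{kargin}. Neither applies to the finite-dimensional Gaussian design of~\cite{hy}.

Galois theory has been used to exclude exact formulas in geometric optimization~\cite{bajaj} and graph drawing~\cite{bannister}. The algebraic degree of a generic SDP is also understood~\cite{nrs}. That theory gives no lower bound here, because the SDP of~\cite{hy} is highly structured. Indeed, the ordinary Riccati equation is equivalent to an SDP of similar size, and it is solved by the roots of a polynomial of degree $2n$. We are not aware of an earlier lower bound for the worst-case covariance problem.

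We determine how far the design of~\cite{hy} can be simplified. First, consider almost any instance with $n$ states, $p\le n$ sensors, and finite value. We show that every exact formula must extract a root of a polynomial of degree $2^{\Omega(np\log(2n/p))}$, and that degree $2^{O(np\log(2n/p))}$ suffices (Theorem~\ref{thm:main}). The lower bound holds regardless of how many steps or radicals the formula uses. Thus, for large $n$, no finite sequence of Riccati equations of polynomial size can replace the SDP on generic data. Second, we show that testing whether a penalty parameter gives a finite value is exactly as hard as strict feasibility of a general linear matrix inequality (LMI), even with one sensor (Theorem~\ref{thm:lmi}).

The main new step is to show that the filter design problem degenerates to the critical-point problem of a polynomial defined by paths in a network. The number of states limits the number of nodes, and the number of sensors limits the variable edges leaving each node. To construct hard networks we borrow three ideas: Strassen's degeneration of matrix multiplication~\cite{strassen}, graphs with many unique shortest paths~\cite{hesse,ce}, and the trace method for point--line incidence matrices~\cite{cl}.

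Section~\ref{sec:prelim} states the problem and the model of computation. Section~\ref{sec:upper} describes the algebraic structure of the solution and gives the upper bound, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:finite} studies finiteness of the value, and Section~\ref{sec:case} works out a scalar example. Proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The symbols $\succeq$ and $\succ$ denote the semidefinite order, and a matrix is \emph{stable} if its spectral radius is less than one. Transposition never involves complex conjugation. The entries of a symmetric matrix are those in its upper triangle. We write $\Qb$ for the algebraic numbers and $\Sym_d$ for the symmetric group. A \emph{subquotient} of a group is a quotient of a subgroup. A critical point is \emph{nondegenerate} if its Hessian is nonsingular. Logarithms have base two.

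\subsection{Problem Setup}

Consider the system
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
\]
with $x_t\in\mathbb{R}^n$, $y_t\in\mathbb{R}^p$, and $1\le p\le n$. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$. The noise $v_t$ has covariance $M$, the nominal covariance of $w_t$ is $\hat\Sigma$, and $\lambda>0$ is the penalty parameter. With $\Phi:=BR^{-1}B^\top-I/\lambda$, the method of~\cite{hy} first computes the positive semidefinite solution $P$ of
\begin{equation}\label{are}
P=Q+A^\top(I+P\Phi)^{-1}PA .
\end{equation}
We use the conditions on the data imposed in~\cite{hy}, with a nonsingular nominal covariance.

\begin{assumption}\label{ass}
We have $Q,\Phi\succeq0$, $R,M,\hat\Sigma\succ0$, and $\lambda I\succ P$. The pair $(A,\Phi^{1/2})$ is stabilizable, $(A,Q^{1/2})$ is observable, and $(A,C)$ is detectable.
\end{assumption}

Set
\[
S:=Q+A^\top PA-P,\quad W:=\lambda I-P,\quad \Omega:=\lambda^2\hat\Sigma,\quad
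\Psi(\Sigma):=\Tr[(\Omega^{1/2}\Sigma\Omega^{1/2})^{1/2}].
\]
After elimination of the auxiliary variable that represents the matrix square root, the steady-state SDP of~\cite{hy} reads
\begin{equation}\label{sdp}
\begin{split}
z:=\sup_{X,\Sigma\succeq0}\;&\Tr[SX-W\Sigma]+2\Psi(\Sigma)\\
\text{s.t. }\;&\begin{bmatrix}Z-X&ZC^\top\\ CZ&CZC^\top+M\end{bmatrix}\succeq0,\qquad Z=AXA^\top+\Sigma .
\end{split}
\end{equation}
An optimizer $(X^*,\Sigma^*)$ determines the controller's filter gain
\[
L^*:=Z^*C^\top(CZ^*C^\top+M)^{-1},\qquad Z^*:=AX^*A^\top+\Sigma^*.
\]
With exact state measurements, the term $\Tr[SX]$ disappears and $\Sigma^*=W^{-1}\Omega W^{-1}$.

We call $\omega:=(A,C,M,S,W,\Omega)$, whose last four matrices are symmetric, an \emph{instance}. Taking $\omega$ as the input makes the work of solving~\eqref{are} free. A real instance is \emph{regular} if $M,\Omega\succ0$, $S\succeq0$, and $(A,C)$ is detectable; Assumption~\ref{ass} implies this. An instance is \emph{generic} if its entries are algebraically independent over $\mathbb{Q}$. The non-generic instances form a Lebesgue null set. The same holds in terms of the control data (see Appendix~\ref{app:generic}).

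\begin{lemma}\label{lem:generic}
Almost every tuple $(A,B,C,Q,R,M,\hat\Sigma,\lambda)$ satisfying Assumption~\ref{ass} yields a generic instance.
\end{lemma}

\subsection{Closed-Form Solutions}

Our model combines the radical and bounded-degree root computation trees of~\cite{bannister}.

\begin{definition}\label{def:cf}
A number or matrix has a \emph{closed form of order $d$} at $\omega$ if its entries belong to the last field of a finite tower
\[
\Qb(\omega)=\mathcal{F}_0\subset\mathcal{F}_1\subset\dots\subset\mathcal{F}_s
\]
in which each extension either has degree at most $d$ or is generated by an $m$th root of an element of the preceding field, for some $m$.
\end{definition}

The tower may depend on the instance, so branching is allowed and the number of steps is unrestricted. Order $d$ covers eigenvalue decompositions, singular value decompositions, and positive semidefinite square roots of real $d\times d$ matrices. It also covers stabilizing solutions of Riccati equations with at most $d/2$ states, since these are rational in the data and the eigenvalues of the associated pencil. Linear and Lyapunov equations of any size are free. In particular, the LQG controller and the fully observable WDRC controller have closed forms of order $2n$.

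\section{Algebraic Structure and Upper Bound}\label{sec:upper}

\subsection{Optimality Conditions}

For an $n\times p$ gain $L$, put $F:=I-LC$ and define $D=D(L)$ and $\Lambda=\Lambda(L)$ by
\begin{equation}\label{D}
D=F^\top\Lambda F,\qquad \Lambda=S+A^\top DA .
\end{equation}
Consider the rational function
\begin{equation}\label{phi}
\varphi(L):=\Tr[\Lambda LML^\top]+\Tr[\Omega(W-D)^{-1}].
\end{equation}
We call a real gain \emph{admissible} if $AF$ is stable and $D\prec W$. The following lemma is a steady-state version of the duality used in~\cite{nguyen,tas23,schobi}. We prove it in Appendix~\ref{app:opt} for completeness.

\begin{lemma}\label{lem:opt}
Let $\omega$ be regular. Let $\mathcal{K}$ be the cone of pairs $X,\Sigma\succeq0$ that satisfy $\Tr[SX-W\Sigma]\ge0$ and the constraints of~\eqref{sdp} with $M$ replaced by zero.
\begin{enumerate}
\item[(i)] The value $z$ is finite if and only if $\mathcal{K}=\{0\}$, and it is then attained.
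\item[(ii)] Every admissible gain satisfies $z\le\varphi(L)$.
\item[(iii)] If $S\succ0$ and $z<\infty$, then the optimizer is unique, $L^*$ is admissible, $z=\varphi(L^*)$, and $\Sigma^*=T^{-1}\Omega T^{-1}$ with $T=W-D(L^*)$.
\end{enumerate}
\end{lemma}

A generic regular instance has $S\succ0$. Also, if $A$ is stable, then $L=0$ is admissible for all large $\lambda$. Hence the control data with finite value contain a nonempty open set.

\subsection{Degree and Galois Group}

Equations~\eqref{D} and~\eqref{phi} make sense over any field containing $\Qb$. Over such a field, we call $L$ \emph{stationary} if the operator $Y\mapsto Y-F^\top A^\top YAF$ and the matrices $M$, $\Lambda$, $W-D$ are invertible, and $\nabla\varphi(L)=0$. In Lemma~\ref{lem:opt}(iii), $L^*$ minimizes $\varphi$ over the open set of admissible gains, so it is stationary. For generic data, field operations cannot distinguish it from any other stationary gain.

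\begin{lemma}\label{lem:conj}
Let $L$ be a stationary gain of a generic instance $\omega$. Then $\Qb(\omega,L)$ is a finite extension of $\Qb(\omega)$, and it is generated by $\varphi(L)$. If $(\omega',L')$ is another such pair of the same dimensions, then a $\Qb$-isomorphism $\Qb(\omega,L)\to\Qb(\omega',L')$ maps $(\omega,L)$ to $(\omega',L')$.
\end{lemma}

See Appendix~\ref{app:conj} for the proof. It follows that three objects depend only on $n$ and $p$:
\begin{itemize}
\item the degree $\delta(n,p)$ of this extension, which is the number of complex stationary gains;
\item the Galois group $\mathcal{G}(n,p)$ of its normal closure;
\item the least order $\kappa(n,p)$ of a closed form for $L$.
\end{itemize}
A tower with one step shows that $\kappa\le\delta$.

\begin{proposition}\label{prop:upper}
For $1\le p\le n$, we have $\delta(n,p)\le(13n/p)^{3np}$.
\end{proposition}

The proof, in Appendix~\ref{app:upper}, uses the fact that all other unknowns are determined by successive linear equations once $L$ is fixed.

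\section{Lower Bound}\label{sec:lower}

\subsection{From Galois Groups to Closed Forms}

A large degree alone does not exclude a closed form, because a short formula involving many square roots can have exponential degree. The obstruction is a large simple subquotient of the Galois group.

\begin{lemma}\label{lem:group}
If $d\ge5$ and $\Sym_d$ is a subquotient of $\mathcal{G}(n,p)$, then $\kappa(n,p)\ge d$. Moreover, $\Sym_5$ is a subquotient of $\mathcal{G}(n,p)$ for all $1\le p\le n$.
\end{lemma}

Appendix~\ref{app:group} contains the proof. To find larger subquotients, we may use indefinite or complex instances with no control interpretation. Lemma~\ref{lem:conj} transfers the conclusion to the optimal gain of every generic regular instance with finite value.

\subsection{From Networks to Filters}

\begin{definition}
A \emph{network of width $p$} is a directed graph without parallel edges whose nodes are arranged in layers, with each edge going from one layer to the next. Each edge carries either a complex constant or a variable used on no other edge. There is a family of disjoint ordered lists of at most $p$ nodes each, and the endpoints of the variable edges leaving any node form an initial segment of one list.
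\end{definition}

For nodes $i$ and $j$, sum the products of the edge weights over all paths from $i$ to $j$. A \emph{path polynomial} is a complex linear combination of these sums. Every linear form in the variables is a path polynomial, since an edge is the only path between its endpoints.

\begin{proposition}\label{prop:embed}
Suppose that a network of width $p$ with $r$ nodes has a path polynomial with at least $\mu\ge2$ nondegenerate critical points. Then, for every $n\ge\max\{6r,p\}$, the group $\mathcal{G}(n,p)$ has a subquotient $\Sym_d$ with $d\ge\mu$.
\end{proposition}

The proof is in Appendix~\ref{app:embed}. Large measurement noise makes $D(L)$ nearly affine in $L$, and nearly reciprocal eigenvalues of $A$ select the entries of $D$ that can vary. The inverse in~\eqref{phi} then becomes a sum over paths. One additional scalar variable couples the critical points, so that they are permuted by a full symmetric group.

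\begin{proposition}\label{prop:net}
There are networks of width $p$ with the following properties.
\begin{enumerate}
\item[(i)] For each integer $1\le q\le p$, one has $4q$ nodes and a path polynomial with at least $2^{q(q+1)/2}$ nondegenerate critical points.
\item[(ii)] For each integer $\ell\ge2^{34}$, one has at most $24\ell^4p$ nodes and a path polynomial with at least $\ell^{\,\ell^4p^2/32}$ nondegenerate critical points.
\end{enumerate}
\end{proposition}

The constructions appear in Appendix~\ref{app:net}. Copies of the first network give an exponent of order $np$. The second supplies the logarithmic factor when sensors are scarce.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $1\le p\le n$, and let $\omega$ be a generic regular instance with $z<\infty$. For each of $z$, $(X^*,\Sigma^*)$, and $L^*$, the least order of a closed form is $\kappa(n,p)$. With $c=10^{-6}$,
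\[
\max\Big\{5,\Big(\frac{2n}{p}\Big)^{cnp}\Big\}\le\kappa(n,p)\le\delta(n,p)\le\Big(\frac{13n}{p}\Big)^{3np}.
\]
\end{theorem}

The bounds are assembled in Appendix~\ref{app:main}. By Lemma~\ref{lem:generic}, any condition on the control data that guarantees a closed form of smaller order can hold only on a null set. We have not optimized $c$; apart from the bound $5$, the lower estimate is informative only for large systems.

\begin{remark}
The gain $L^*$ is obtained from $\Sigma^*$ by one filter Riccati equation. A closed form of order $d$ for $\Sigma^*$ alone therefore satisfies $\max\{d,2n\}\ge\kappa(n,p)$. For large $n$, its least order is again $\kappa(n,p)$.
\end{remark}

One might instead hope to reduce~\eqref{sdp} to a few coupled scalar equations. By B\'ezout's theorem, an isolated complex solution of $k$ polynomial equations of degree at most $e$ in $k$ unknowns has degree at most $e^k$ over the field of coefficients. Theorem~\ref{thm:main} thus has the following consequence.

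\begin{cor}
In the setting of Theorem~\ref{thm:main}, suppose that $L^*$ is obtained by arithmetic operations, radicals, and finitely many extractions of isolated complex solutions of square polynomial systems. Then one of these systems, with $k$ unknowns and degree $e$, satisfies $k\log e\ge cnp\log(2n/p)$.
\end{cor}

If $e\le n^a$ and $p\le n^{1-\epsilon}$, this gives $k\ge(c\epsilon/a)np$. Conversely, $\nabla\varphi(L)=0$ has $np$ unknowns and degree $n^{O(1)}$ after denominators are cleared. In this range, solving for the whole gain at once is optimal, up to a constant factor, in the number of simultaneous unknowns.

\section{Finiteness of the Worst-Case Cost}\label{sec:finite}

Under full observation, $\lambda I\succ P$ makes the covariance problem finite. Under partial observation it does not. Even without a formula for the optimizer, one could hope for a simple additional test, like the coupling condition of $H_\infty$ control. We compare two decision problems.
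\begin{description}
\item[Finiteness:] Given a regular instance with rational entries, is $z<\infty$?
\item[Strict LMI:] Given rational symmetric matrices $G_1,\dots,G_m$, is some real linear combination of them positive definite?
\end{description}

\begin{theorem}\label{thm:lmi}
Finiteness and Strict LMI are equivalent under polynomial-time many-one reductions. This remains true when Finiteness is restricted to instances with $p=1$ that come from rational control data satisfying Assumption~\ref{ass}, with $A$ diagonal and stable, $B=\hat\Sigma=I$, and $M=1$.
\end{theorem}

The reductions are given in Appendix~\ref{app:lmi}. By homogenization, Strict LMI includes all affine strict LMIs. It therefore includes the exact comparison $\sum_i\sqrt{a_i}>b$ for positive integers $a_i$ and $b$, through the constraints $x_i^2<a_i$ and $\sum_ix_i>b$. Any efficient exact test for the penalty parameter would solve all of these problems. The instances used in the reduction have $S$ of rank one, so this result concerns structured data not covered by Theorem~\ref{thm:main}.

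\section{Case Study}\label{sec:case}

Let $n=p=C=1$ and $S>0$, and write $e=1-L$. The condition $\varphi'(L)=0$ becomes
\begin{equation}\label{scalar}
M(1-e)(1-A^2e)\big(W-(A^2W+S)e^2\big)^2=\Omega e(1-A^2e^2)^2 .
\end{equation}
If $A^2=1$, the factor $(1-e)^2$ cancels and leaves a quartic. Thus some exceptional systems are solvable by radicals.

Now take
\[
A=2,\quad B=Q=1,\quad R=18/65,\quad M=81,\quad\hat\Sigma=49,\quad\lambda=9 .
\]
Then $\Phi=7/2$, $P=2$, and $S=W=7$. Assumption~\ref{ass} holds, and $z$ is finite because $L=1$ is admissible. By~\eqref{scalar}, $y=1/(1-L^*)\approx5.34$ is a root of
\[
y^6-6y^5-6y^4+58y^3-15y^2-141y+100 .
\]
Its factorizations into irreducibles modulo $2$ and $5$ are
\[
y(y^2+y+1)(y^3+y^2+1)\quad\text{and}\quad y(y^5-y^4-y^3+3y^2-1).
\]
If the sextic were reducible over $\mathbb{Q}$, it would therefore have an integer root divisible by $10$. This is impossible, since zero is not a root and the leading term dominates for $|y|\ge10$. By Dedekind's theorem, the degrees in a squarefree factorization modulo a prime form the cycle type of an element of the Galois group. The group is thus transitive and contains a $5$-cycle and a transposition, so it is $\Sym_6$. Neither $L^*$ nor $\Sigma^*$, from which $L^*$ follows by a quadratic equation, can be expressed by radicals over $\mathbb{Q}$.

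\section{Conclusions}

For generic data with finite value, exact solution of the steady-state SDP of~\cite{hy} requires roots of polynomials of degree $2^{\Theta(np\log(2n/p))}$. Deciding whether its value is finite is equivalent to general strict LMI feasibility. Neither result prevents efficient numerical approximation.

The exact value of $\delta(n,p)$ and the full Galois group remain open. It would also be useful to find the corresponding growth rate for singular nominal covariances, which arise when there are fewer samples than states.

\appendix
\section{Specialization}\label{app:spec}

Let $k\supset\mathbb{C}$ be a field, and let $f$ be a quotient of polynomials over $k$. A \emph{$d$-orbit} of $f$ over $k$ consists of an extension $k'\supset k$, a group of $k$-automorphisms of $k'$, and $d$ distinct nondegenerate critical points of $f$ over $k'$ that the group permutes in all $d!$ ways. The denominator must be nonzero at these points. The existence of a $d$-orbit is preserved by invertible linear substitutions over $k$ and by adding a nondegenerate quadratic form in new variables.

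\begin{lemma}\label{lem:lift}
\begin{enumerate}
\item[(i)] Let $\varepsilon$ be a tuple of indeterminates, and let $f$ be a quotient of polynomials with coefficients in $k[[\varepsilon]]$. Every $d$-orbit of $f|_{\varepsilon=0}$ lifts to a $d$-orbit of $f$ over the fraction field of $k[[\varepsilon]]$, with points in $k'[[\varepsilon]]$.
\item[(ii)] If $\varphi$ has a $d$-orbit of stationary gains for some instance over $k$, then $\Sym_d$ is a subquotient of $\mathcal{G}(n,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The formal implicit function theorem lifts each critical point uniquely to $k'[[\varepsilon]]$. The Hessian determinant and the denominator remain units. The group acts on coefficients and fixes $k[[\varepsilon]]$. By uniqueness, it permutes the lifts as it permutes their constant terms.

(ii) Add a new indeterminate to each entry of the instance. The resulting instance $\omega$ is generic, and (i) gives stationary gains $L^1,\dots,L^d$ of $\omega$. By Lemma~\ref{lem:conj}, they are conjugate over $\Qb(\omega)$. Hence $\mathcal{E}:=\Qb(\omega,L^1,\dots,L^d)$ embeds in the normal closure that defines $\mathcal{G}(n,p)$, and $\mathrm{Aut}(\mathcal{E}/\Qb(\omega))$ is a subquotient of $\mathcal{G}(n,p)$. The group of the orbit induces a copy of $\Sym_d$ in this automorphism group.
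\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

Almost every tuple has algebraically independent entries. Since $\Phi\succeq0$, the matrix $B$ has at least $n$ columns, so the map $(B,R)\mapsto BR^{-1}B^\top$ has Zariski-dense image in the symmetric matrices. Thus $(A,C,Q,\Phi,M,\hat\Sigma,\lambda)$ also has algebraically independent entries. In particular, $A$ is invertible and $P\succeq Q\succ0$. Equation~\eqref{are} gives $S=A^\top[P-(P^{-1}+\Phi)^{-1}]A$. Therefore, with $P=\lambda I-W$,
\[
Q=S+P-A^\top PA,\qquad \Phi=(P-A^{-\top}SA^{-1})^{-1}-P^{-1},\qquad\hat\Sigma=\Omega/\lambda^2 .
\]
The algebraically independent tuple is thus rational in $(\omega,\lambda)$, which has the same number of entries. Hence $\omega$ is generic.\qed

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

Put $\mathcal{R}(Z):=Z-ZC^\top(CZC^\top+M)^{-1}CZ$. The LMI in~\eqref{sdp} means $X\preceq\mathcal{R}(Z)$. The map $\mathcal{R}$ is monotone, and
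\begin{equation}\label{joseph}
\mathcal{R}(Z)\preceq FZF^\top+LML^\top,
\end{equation}
with equality at $L=ZC^\top(CZC^\top+M)^{-1}$. For that gain, $d\mathcal{R}=F\,dZ\,F^\top$.

(i) Let $(X,\Sigma)\in\mathcal{K}$ be nonzero. Multiplying its LMI by $[I,-L]$ and the transpose gives $X\preceq FZF^\top$ for every $L$. By detectability, $FA$ is stable for some $L$, so $\Sigma=0$ would force $X=0$. Hence $\Sigma\ne0$. For all $s>0$, the pair $(sX,s\Sigma)$ is feasible and has objective value at least $2\sqrt{s}\,\Psi(\Sigma)$. Thus $z=\infty$.

Conversely, let $\mathcal{K}=\{0\}$. The feasible points with nonnegative objective form a closed set containing the origin. If this set were unbounded, a limit of normalized points would be a nonzero element of $\mathcal{K}$, because $\Psi$ grows sublinearly. The set is therefore compact, and the supremum is attained.

(ii) An admissible gain has $\Lambda\succeq0$. Pairing~\eqref{joseph} with $\Lambda$ and using~\eqref{D} shows that every feasible point satisfies
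\begin{equation}\label{weak1}
\Tr[SX]\le\Tr[D\Sigma]+\Tr[\Lambda LML^\top].
\end{equation}
The number $\Psi(\Sigma)$ is the nuclear norm of $\Sigma^{1/2}\Omega^{1/2}$. Thus, for $T\succ0$,
\begin{equation}\label{weak2}
2\Psi(\Sigma)\le\Tr[T\Sigma]+\Tr[\Omega T^{-1}],
\end{equation}
with equality if $T\Sigma T=\Omega$. Take $T=W-D$ and add the two inequalities.

(iii) Let $(X,\Sigma)$ be optimal. Replacing $\Sigma$ by $\Sigma+\epsilon I$ preserves feasibility at a cost of $O(\epsilon)$. If $\Sigma$ were singular, it would increase $\Psi$ by a positive multiple of $\sqrt\epsilon$. Hence $\Sigma\succ0$. Replacing $X$ by $\mathcal{R}(Z)$ also preserves feasibility, so $S\succ0$ forces $X=\mathcal{R}(Z)$. For the associated gain $L^*$, we get $Z\succeq AFZF^\top A^\top+\Sigma$, and hence $AF$ is stable.

Now vary $Z$ locally, with $X=\mathcal{R}(Z)$ and $\Sigma=Z-AXA^\top$. The gradient of $2\Psi$ at $\Sigma$ is the matrix $T\succ0$ with $T\Sigma T=\Omega$. The first-order condition is
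\[
W-T=F^\top\big(S+A^\top(W-T)A\big)F .
\]
Thus $D(L^*)=W-T$, the gain is admissible, and~\eqref{weak1} and~\eqref{weak2} are equalities. This proves the stated formulas. Strict concavity of $\Psi$ makes $\Sigma^*$ unique. Since $\Lambda\succ0$, equality in~\eqref{weak1} at $L^*$ forces every optimal $X$ to solve $X=F(AXA^\top+\Sigma^*)F^\top+L^*ML^{*\top}$, which has a unique solution.\qed

\subsection{Proof of Lemma~\ref{lem:conj}}\label{app:conj}

Put $T=W-D$ and $\Sigma=T^{-1}\Omega T^{-1}$, and define symmetric matrices $X$ and $Z$ by
\begin{equation}\label{XZ}
X=FZF^\top+LML^\top,\qquad Z=AXA^\top+\Sigma .
\end{equation}
These equations have a unique solution, because the operator acting on $Z$ is the adjoint of the one acting on $D$. Differentiating in $L$ gives
\begin{align*}
d\varphi&=2\Tr[dL^\top\Lambda LM]+\Tr[dD\,(Z-AFZF^\top A^\top)]\\
&=2\Tr[dL^\top\Lambda(LM-FZC^\top)].
\end{align*}
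Since $\Lambda$ is invertible, $\nabla\varphi(L)=0$ is equivalent to
\begin{equation}\label{gain}
L(M+CZC^\top)=ZC^\top .
\end{equation}
The matrix $M+CZC^\top$ is invertible: by~\eqref{gain}, a null vector $v$ would satisfy $ZC^\top v=0$ and hence $Mv=0$.

The pair $(\omega,L)$ is consequently a fixed rational function of $(A,C,M,S,Z,T)$. Indeed,~\eqref{gain} gives $L$,~\eqref{XZ} gives $\Sigma$, and then $W=T+D(L)$ and $\Omega=T\Sigma T$. Therefore
\[
\Qb(\omega,L)=\Qb(A,C,M,S,Z,T).
\]
The right-hand side has as many generators as $\omega$ has entries. They must be algebraically independent, and the extension of $\Qb(\omega)$ is finite. Matching the generators for two pairs gives the required isomorphism.

Finally, partial differentiation in an entry of $\omega$ extends uniquely to $\Qb(\omega,L)$ and preserves every intermediate field. Since $L$ is critical, the derivatives of $\varphi(L)$ can be computed with $L$ held fixed. Its gradient in $\Omega$ is $T^{-1}$. A variation of $S$ gives
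\[
d\varphi=\Tr[d\Lambda\,(LML^\top+F\Sigma F^\top)]=\Tr[d\Lambda\,(X-FAXA^\top F^\top)]=\Tr[dS\,X].
\]
Thus $\Qb(\omega,\varphi(L))$ contains $T$ and $X$, and hence $\Sigma$, $Z$, and $L$.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Fix a generic instance. Regard $D$, $V$, and $Z$ as unrestricted $n\times n$ unknowns in the system
\begin{align*}
D&=F^\top(S+A^\top DA)F,&(W-D)V&=I,\\
Z&=A(FZF^\top+LML^\top)A^\top+V\Omega V^\top,&L(M+CZC^\top)&=ZC^\top .
\end{align*}
Near a stationary gain, the first three equations determine $D,V,Z$ from $L$, and the last expresses stationarity. The $\delta(n,p)$ stationary gains therefore give isolated solutions.

The multihomogeneous B\'ezout theorem~\cite{ms} bounds the number of isolated solutions by a coefficient of the product of the equations' multidegree forms. For the groups of unknowns $L,D,V,Z$ and $m=n^2$, this is the coefficient of $a_1^{np}(a_2a_3a_4)^m$ in
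\[
(2a_1+a_2)^m(a_2+a_3)^m(2a_1+2a_3+a_4)^m(a_1+a_4)^{np}.
\]
All coefficients are nonnegative. We may thus evaluate the product at $(\rho^3,\rho^2,\rho,1)$, where $\rho=p/n\le1$, and divide by the value of the monomial. This gives
\[
\delta(n,p)\le[(1+2\rho)(1+\rho)(1+4\rho)]^m(2/\rho^3)^{np}\le\big(2\exp(7)/\rho^3\big)^{np}\le(13/\rho)^{3np}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:group}}\label{app:group}

Take a tower of order $d'$ containing $L$, and let $\mathcal{N}_i$ be the normal closure of $\mathcal{F}_i$ over $\mathcal{F}_0$. The field $\mathcal{N}_{i+1}$ is obtained from $\mathcal{N}_i$ by splitting either finitely many binomials or finitely many polynomials of degree at most $d'$. In the first case its relative Galois group is abelian, because $\mathcal{F}_0$ contains all roots of unity. In the second it embeds in a product of copies of $\Sym_{d'}$.

A simple subquotient of a finite group is a subquotient of some factor of any subnormal series. The alternating group on $d\ge5$ letters is simple and nonabelian, and it is a subquotient of $\mathrm{Gal}(\mathcal{N}_s/\mathcal{F}_0)$. It is therefore a subquotient of $\Sym_{d'}$, which forces $d'\ge d$.

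For the second assertion, work over $\mathbb{C}(\tau)$. Take $A=0$ and identity matrices $M$ and $S$. Let $C$, $W$, and $\Omega$ vanish except for their $(1,1)$ entries, which are $1$, $2$, and $\tau$. With $e=1-L_{11}$, a Schur complement gives
\[
\varphi(L)=\Tr[LL^\top]+\frac{\tau}{2-e^2}.
\]
There are five nondegenerate stationary gains. Their entries other than $L_{11}$ vanish, and $e$ solves
\[
\tau=\psi(e):=\frac{(1-e)(2-e^2)^2}{e},\qquad\text{where}\quad
\psi'(e)=-\frac{(2-e^2)(2+3e^2-4e^3)}{e^2}.
\]
The cubic factor has three simple roots, none of which is a zero or pole of $\psi$. They are the only ramification points above finite nonzero values. A fiber of the degree-five map $\psi$ contains at most two of them, so some fiber contains exactly one. The Galois group over $\mathbb{C}(\tau)$ thus contains a transposition. It is transitive of prime degree, so it is $\Sym_5$. Now apply Lemma~\ref{lem:lift}(ii).\qed

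\subsection{Proof of Proposition~\ref{prop:embed}}\label{app:embed}

We use two classical facts over $\mathbb{C}$.
\begin{itemize}
\item \emph{Bertini's theorem:} the inverse image of a general line under a dominant polynomial map $\mathbb{C}^m\to\mathbb{C}^m$ is irreducible~\cite[Theorem~3.3.1]{laz}.
\item \emph{Uniform position:} a generic line meets an irreducible plane curve of degree $d$ transversally in $d$ points, and their monodromy group is $\Sym_d$~\cite[Chapter~III, \S1]{acgh}. This is also their Galois group over the field of the line's coefficients~\cite{harris}.
\end{itemize}

\emph{Step 1: Coupling the critical points.}
Let $f(x)$, $x\in\mathbb{C}^m$, be the given path polynomial. Its gradient map is dominant and has degree $\mu'\ge\mu$. Choose general $b_0,b\in\mathbb{C}^m$, and put
\[
\Gamma:=\{(x,s):\nabla f(x)=b_0+sb\}.
\]
This curve is irreducible by Bertini's theorem. Its defining equations have full rank by Sard's theorem. For $s$ near zero, it has $\mu'$ points above $s$, and $h:=b^\top x$ separates them. Hence $(s,h)$ maps $\Gamma$ birationally onto a plane curve of degree $d\ge\mu'$.

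Over $k=\mathbb{C}(\alpha,\tau)$, consider
\[
g(x,s):=f(x)-(b_0+sb)^\top x+\tau s+\alpha s^2/2 .
\]
Its critical points are the points of $\Gamma$ on the generic line $h=\alpha s+\tau$. Transversality and the full rank of the equations of $\Gamma$ make them nondegenerate. By uniform position, they form a $d$-orbit.

For each node $i$, add two nodes $i',i''$, an edge $i''\to i'$ of weight $s$, and an edge $i'\to i$ of weight one. The new acyclic graph has $r'=3r$ nodes. Its path sums include $s$ and the product of $s$ with each original variable. Let $K$ and $V$ be the constant and variable parts of its weighted adjacency matrix. For some matrix $H$ over $k$,
\[
g=\Tr[H(I-K-V)^{-1}]+\alpha s^2/2,\qquad\det(I-K-V)=1 .
\]

\emph{Step 2: Replacing the pattern by a quadratic penalty.}
Make each $i'$ a list of length one, and label the lists by distinct integers at least $2$. If node $j$ is in a list, let $\beta_j$ be its list's label and let $c_j\in\mathbb{C}^p$ be the unit vector of its position. Otherwise, put $\beta_j=2$ and $c_j=0$. Let $\gamma_i$ be the label of the list entered by the variable edges leaving $i$, with $\gamma_i=2$ if there are none. For an unrestricted $r'\times p$ matrix $N$, define
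\[
V(N)_{ij}:=\begin{cases}(Nc_j)_i,&\gamma_i=\beta_j,\\0,&\text{otherwise.}\end{cases}
\]
We claim that, for suitable invertible symmetric matrices $U$ and $M_0$ over $k_1:=k((\epsilon))$, the function
\[
\chi(N):=\Tr[UNM_0N^\top]+\Tr[H(I-K-V(N))^{-1}]
\]
has a $d$-orbit.

Choose one node $o$ among the nodes $i''$. Write $N=EN'$, where the invertible matrix $E$ adds row $o$ to each other row of the form $i''$. For an original node $i$, let $q_i$ be the number of variable edges leaving it. Set $q_o=1$, and $q_i=0$ for all other new nodes. If $N'_{ij}=0$ whenever $j>q_i$, then the remaining entries of $N'$ are $x$ and $s=N'_{o1}$, and $V(N)=V$. Take
\[
M_0=\diag(\epsilon^{-4j})_{j=1}^p,\quad U=E^{-\top}\diag(u_i)E^{-1},\quad
u_o=\alpha\epsilon^4/2,\quad u_i=\epsilon^{4q_i+2}\ (i\ne o).
\]
The quadratic term of $\chi$ is $\sum_{i,j}u_i\epsilon^{-4j}(N'_{ij})^2$. For $j>q_i$, substitute
\[
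N'_{ij}=\epsilon^{2(j-q_i)-1}\xi_{ij}\quad(i\ne o),\qquad N'_{oj}=\epsilon^{2(j-1)}\xi_{oj}.
\]
Then $\chi$ has coefficients in $k[[\epsilon]]$. At $\epsilon=0$, its denominator is one, and it equals $g(x,s)$ plus a nondegenerate diagonal quadratic form in $\xi$. Lemma~\ref{lem:lift}(i) proves the claim.

\emph{Step 3: Obtaining $\chi$ from $\varphi$.}
Let $t$ be a new indeterminate. Partition the $n$ states into blocks of sizes $r'$, $r'$, and $n-2r'$. Put $\tilde U=\diag(U,I_{n-r'})$ and $\Lambda_0=t^{-2}\tilde U^{-1}$. Define an instance over $k_1((t))$ by
\begin{gather*}
A=\diag\big((\gamma_i)_i,\ ((1-t)/\beta_j)_j,\ 0\big),\qquad C=[\,0\mid c_1\cdots c_{r'}\mid0\,],\\
M=t^{-4}M_0,\qquad S=\Lambda_0-A^\top\Lambda_0A,\\
W=\Lambda_0-\begin{bmatrix}0&I-K&0\\(I-K)^\top&0&0\\0&0&I\end{bmatrix},\qquad
\Omega=-\frac12\begin{bmatrix}0&H&0\\H^\top&0&0\\0&0&0\end{bmatrix}.
\end{gather*}
Substitute $L=t^3\tilde U\tilde N$, and let $N$ consist of the first $r'$ rows of $\tilde N$. For $\Delta:=\Lambda_0-D$, equation~\eqref{D} becomes
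\begin{equation}\label{Delta}
\Delta-F^\top A^\top\Delta AF=\Lambda_0-F^\top\Lambda_0F .
\end{equation}
Its right-hand side is $t(\tilde NC+C^\top\tilde N^\top)+O(t^4)$.

The operator $\mathcal{L}:\Delta\mapsto\Delta-A^\top\Delta A$ acts entrywise. Its multiplier is $t$ at the positions $(i,r'+j)$ with $\gamma_i=\beta_j$ and at their transposes. All other multipliers are nonzero at $t=0$. Thus $t\mathcal{L}^{-1}$ has coefficients in $k_1[[t]]$, and at $t=0$ it is the projection onto those positions. Since $F=I+O(t^3)$, applying $\mathcal{L}^{-1}$ to~\eqref{Delta} gives
\[
(\mathrm{Id}+O(t^2))\Delta=t\mathcal{L}^{-1}\big(\tilde NC+C^\top\tilde N^\top+O(t^3)\big).
\]
Hence $\Delta$ is a quotient of polynomials in $\tilde N$ over $k_1[[t]]$, with denominator one at $t=0$. At $t=0$, its $(1,2)$ and $(2,1)$ blocks are $V(N)$ and $V(N)^\top$, and its other blocks vanish. With $J=I-K-V(N)$, we obtain
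\[
(W-D)|_{t=0}=-\begin{bmatrix}0&J&0\\J^\top&0&0\\0&0&I\end{bmatrix},\qquad
\Lambda=t^{-2}\big(\tilde U^{-1}+O(t^2)\big).
\]
It follows that
\[
\varphi|_{t=0}=\Tr[\tilde U\tilde NM_0\tilde N^\top]+\Tr[HJ^{-1}].
\]
This is $\chi(N)$ plus a nondegenerate quadratic form in the remaining rows of $\tilde N$. By Lemma~\ref{lem:lift}(i), $\varphi$ has a $d$-orbit. The displayed expansions show that the Lyapunov operator, $\Lambda$, and $W-D$ are invertible at its points, and $M$ is invertible too. These points are therefore stationary, and Lemma~\ref{lem:lift}(ii) completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:net}}\label{app:net}

In both parts we construct a family $f_t$, polynomial in $t$, which for $t\ne0$ is a path polynomial up to rescaling of the variables. Nondegenerate critical points of $f_0$ persist for small $t$. It thus suffices to count them for $f_0$, after subtracting a linear form of our choice.

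(i) We use Strassen's degeneration~\cite{strassen}. Take four layers, each indexed by $\{0,\dots,q-1\}$ and listed in this order. Join $i$ to $j$ in the next layer by a variable edge whenever $i+j\le q-1$. Summing over paths whose first and last indices agree gives $\sum x_{ij}y_{jk}z_{ki}$.

Scale each variable on an edge $(i,j)$ by $t^{i^2+2ij-2(q-1)i}$, and multiply the sum by $t^{(q-1)^2}$. The term $(i,j,k)$ acquires the factor $t^{(i+j+k-q+1)^2}$. At $t=0$, the $q(q+1)/2$ terms with $i+j+k=q-1$ remain, and each variable occurs in exactly one of them. Subtract the sum of the variables. Each polynomial $xyz-x-y-z$ has the two nondegenerate critical points $\pm(1,1,1)$, which proves (i).

(ii) \emph{Step 1: An incidence matrix with a large minor.}
Take the points $(l,b)\in\{1,\dots,\ell\}\times\mathbb{Z}_{\ell^2}$. For $\beta\in\mathbb{Z}_{\ell^2}$ and $0\le\eta<\ell$, let the line $(\beta,\eta)$ consist of the points $(l,\beta+(l-1)\eta)$. There are $\nu=\ell^3$ points and $\nu$ lines. Each line has $\ell$ points, and each point lies on $\ell$ lines. Distinct lines share at most one point, since $|(l-l')(\eta-\eta')|<\ell^2$.

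Let $Y$ be the line--point incidence matrix. Then $\Tr[YY^\top]=\nu\ell$ and $\Tr[(YY^\top)^2]\le2\nu\ell^2$. By the Paley--Zygmund inequality, at least $\nu/8$ eigenvalues of $YY^\top$ are at least $\ell/2$. By the Cauchy--Binet formula, $\det(I+YY^\top)$ is the sum of the squares of all minors of $Y$, including the empty one. There are at most $4^\nu$ of them. Hence some square submatrix $Y'$, with row set $\mathcal{I}$ and column set $\mathcal{J}$, satisfies
\[
|\det Y'|\ge2^{-\nu}(\ell/2)^{\nu/16}\ge\ell^{\nu/32}.
\]
The last inequality uses $\ell\ge2^{34}$.

\emph{Step 2: The network.}
Put $m=(\ell+1)p$. A \emph{band} has inputs and outputs indexed by $\mathbb{Z}_m$. For each input $a$ and shift $\sigma\in\{0,\dots,p-1\}$, it has one route to output $a+\sigma$, carrying its own variable.

A band is a network of width $p$ with four layers and $6m$ nodes. To see this, divide $\mathbb{Z}_m$ into consecutive blocks of length $p$. The targets of $a$ form a final segment of one block and a possibly empty initial segment of the next. Split each input into two copies, and merge each output from two copies, using edges of weight one. Route the final segments between the first copies, listing each output block in decreasing order. Route the initial segments between the second copies, listing each output block in increasing order.

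Place a band at level zero for every line in $\mathcal{I}$, and a band at level $l$ for every point $(l,b)$. For points outside $\mathcal{J}$, replace all variables by one. Multiply the weight of every route of shift $\sigma$ by $t^{\sigma^2}$. For each $a\in\mathbb{Z}_m$, add the following edges from output $a$ of one band to input $a$ of another:
\begin{itemize}
\item from the line $(\beta,\eta)$ to the point $(1,\beta)$, with weight one;
\item from the point $(l,b)$ to the point $(l+1,b+\eta')$, with weight $t^{\eta'^2}$, for $l<\ell$ and $0\le\eta'<\ell$.
\end{itemize}
The network has at most $12\ell^3m\le24\ell^4p$ nodes.

\emph{Step 3: Selecting straight paths.}
Fix a line $(\beta,\eta)\in\mathcal{I}$, an index $a\in\mathbb{Z}_m$, and a shift $\sigma$. Take the path sum from input $a$ of this line's band to output $a+(\ell+1)\sigma$ of the band at $(\ell,\beta+(\ell-1)\eta)$. Multiply it by $t^{-(\ell+1)\sigma^2-(\ell-1)\eta^2}$. Let $f_t$ be the sum of these expressions over all choices.

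A contributing path has shifts $\sigma_0,\dots,\sigma_\ell$ and increments $\eta_1,\dots,\eta_{\ell-1}$ with
\[
\sum_l\sigma_l=(\ell+1)\sigma,\qquad\sum_l\eta_l=(\ell-1)\eta .
\]
These are equalities of integers, because both sides are nonnegative and smaller than the respective modulus. The exponent of $t$ on the path is therefore $\sum_l(\sigma_l-\sigma)^2+\sum_l(\eta_l-\eta)^2$. At $t=0$, only the path with constant shift $\sigma$ along the chosen line remains.

Index the route at level $l$ with input $a'$ and shift $\sigma$ by $\pi=(a'-l\sigma,\sigma)$. In every band this is a bijection onto $\mathbb{Z}_m\times\{0,\dots,p-1\}$, and $\pi$ is constant along each remaining path. Writing $y$ for the line variables and $x$ for the point variables, we get
\[
f_0=\sum_\pi\sum_{i\in\mathcal{I}}y_{\pi,i}\prod_{j\in\mathcal{J}}x_{\pi,j}^{Y'_{ij}} .
\]
Subtract the sum of the $y$ variables. For each $\pi$, the equations $\prod_jx_{\pi,j}^{Y'_{ij}}=1$, $i\in\mathcal{I}$, have $|\det Y'|$ solutions with nonzero coordinates, as the Smith normal form of $Y'$ shows. With $y_\pi=0$, each is a critical point of the $\pi$th summand. Its Hessian has zero diagonal blocks and the invertible off-diagonal block $Y'\diag(1/x_{\pi,j})$, so it is nondegenerate. The $mp$ summands have disjoint variables. The total count is at least $|\det Y'|^{mp}\ge\ell^{\,\ell^4p^2/32}$.\qed

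\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemmas~\ref{lem:opt} and~\ref{lem:conj} and equations~\eqref{XZ} and~\eqref{gain}, the three outputs generate the same extension of $\Qb(\omega)$. The upper bound is Proposition~\ref{prop:upper}. Lemma~\ref{lem:group} gives $\kappa\ge5$, which proves the lower bound for $n<24$. Together with Proposition~\ref{prop:embed}, it also gives $\kappa\ge\mu$ whenever a network of width $p$ with at most $n/6$ nodes has a path polynomial with $\mu$ nondegenerate critical points.

Let $n\ge24$, $q=\min\{p,\lfloor n/24\rfloor\}$, and $m=\lfloor n/(24q)\rfloor$. Take $m$ disjoint copies of the network in Proposition~\ref{prop:net}(i) and add their polynomials. The numbers of critical points multiply. Since $mq\ge n/48$ and $q+1\ge p/24$,
\begin{equation}\label{first}
\log\kappa\ge mq(q+1)/2\ge np/2304 .
\end{equation}

Now put $\ell=\lfloor(n/(144p))^{1/4}\rfloor$. If $\ell<2^{34}$, then $\log(2n/p)<145$, and~\eqref{first} gives the claim. Otherwise, Proposition~\ref{prop:net}(ii) supplies a network with at most $n/6$ nodes. We have $\ell^4p\ge n/2304$ and $2n/p\le4608\,\ell^4\le\ell^5$. Hence
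\[
\log\kappa\ge\frac{\ell^4p^2\log\ell}{32}\ge\frac{np\log(2n/p)}{368640},
\]
which again gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:lmi}}\label{app:lmi}

We use the following consequence of separation. A subspace of the symmetric matrices contains a positive definite matrix if and only if its orthogonal complement contains no nonzero positive semidefinite matrix.

To reduce Finiteness to Strict LMI, map $(X,\Sigma)$ to the block-diagonal matrix whose blocks are $X$, $\Sigma$, the LMI of~\eqref{sdp} with $M=0$, and $\Tr[SX-W\Sigma]$. This linear map is injective. By Lemma~\ref{lem:opt}(i), $z<\infty$ if and only if the orthogonal complement of its range contains a positive definite matrix. A rational basis of that complement is computable in polynomial time.

For the other direction, let $G_1,\dots,G_m$ be symmetric $d\times d$ matrices.

\emph{Step 1: Generators of rank at most two.}
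Let $b_1,\dots,b_\nu$ be the unit vectors of $\mathbb{R}^d$ and the sums of two distinct unit vectors. The matrices $b_ib_i^\top$ form a basis of the symmetric matrices, so $G_k=\sum_i\gamma_{ki}b_ib_i^\top$ with rational $\gamma_{ki}$. Embed $\mathbb{R}^d$ in $\mathbb{R}^{d+\nu}$, with new unit vectors $f_1,\dots,f_\nu$. Let $(u_j,v_j)$, $j=1,\dots,r$, enumerate the pairs
\[
(f_i,f_{i'})\ \ (i\ne i'),\qquad(b_i+f_i,\ b_i-f_i),\qquad\Big(\sum_if_i,\ \sum_i\gamma_{ki}f_i\Big)
\]
and their reversals. The vectors $u_j$ span $\mathbb{R}^{d+\nu}$.

Let $\Sigma_0\succeq0$ have leading $d\times d$ block $\Sigma_1$. The equations $u_j^\top\Sigma_0v_j=0$ say exactly that the trailing block of $\Sigma_0$ is $\diag(b_i^\top\Sigma_1b_i)$ and that $\Tr[G_k\Sigma_1]=0$ for all $k$. They have a nonzero solution $\Sigma_0\succeq0$ if and only if the latter equations have a nonzero solution $\Sigma_1\succeq0$. The given LMI is thus strictly feasible if and only if
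\begin{equation}\label{ranktwo}
\sum_jx_j(u_jv_j^\top+v_ju_j^\top)\succ0\quad\text{for some }x\in\mathbb{R}^r.
\end{equation}

\emph{Step 2: The system.}
Put $a_j=1/(j+1)$, $A_1=\diag(a_j)$, and $\Theta=[1/(1-a_ia_j)]_{i,j}$. Then $\Theta\succ0$, since it is the Gram matrix of distinct geometric sequences. Let $\mathbf{1}\in\mathbb{R}^r$ be the vector of ones, and define
\[
A=\diag(A_1,A_1),\quad C=[\,0\ \ \mathbf{1}^\top],\quad M=1,\quad
\Xi=\diag(\mathbf{1}\mathbf{1}^\top,0),\quad S=A^\top\Xi A .
\]
The solution of $\Lambda_0-A^\top\Lambda_0A=S$ is $\Lambda_0=\diag(\Lambda_1,0)$, where $\Lambda_1=A_1\Theta A_1\succ0$. Let $U$ and $V$ have rows $u_j^\top$ and $v_j^\top$, and set
\[
E=\begin{bmatrix}U\\\Theta^{-1}V\end{bmatrix},\qquad W_1=I-E(E^\top E)^{-1}E^\top,\qquad W=\Lambda_0+W_1 .
\]
Since $U$ is injective, $W\succ0$. Take $B=\hat\Sigma=I$, $\lambda=2\Tr[W+\Xi]$, and $P=\lambda I-W$. Then $P\succ\Xi$ and $P\succeq\lambda I/2$. Finally, put
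\[
Q=S+P-A^\top PA,\qquad\Phi=(P-\Xi)^{-1}-P^{-1},\qquad R=(\Phi+I/\lambda)^{-1}.
\]
We have $\Phi\succeq0$, and $Q\succ0$ because $\|A\|\le1/2$. Substitution verifies~\eqref{are}, and Assumption~\ref{ass} holds. All these data are rational and computable in polynomial time.

\emph{Step 3: If~\eqref{ranktwo} holds, then $z<\infty$.}
Take $L=\epsilon[\,x^\top\Lambda_1^{-1},\,0\,]^\top$. The matrix $AF$ is block triangular and stable. Equation~\eqref{Delta} holds here as well, and gives
\[
W-D(L)=W_1+\epsilon G+O(\epsilon^2),\qquad
G=\begin{bmatrix}0&\diag(x)\Theta\\\Theta\,\diag(x)&0\end{bmatrix}.
\]
The matrix $E^\top GE$ is the sum in~\eqref{ranktwo}, so $G$ is positive definite on $\ker W_1$. By a Schur complement, $W-D(L)\succ0$ for small $\epsilon>0$. Lemma~\ref{lem:opt}(ii) gives $z<\infty$.

\emph{Step 4: If~\eqref{ranktwo} fails, then $z=\infty$.}
There is a nonzero $\Sigma_0\succeq0$ with $u_j^\top\Sigma_0v_j=0$ for all $j$. Put $\Sigma=E\Sigma_0E^\top\ne0$, and solve $\Pi=A\Pi A^\top+\Sigma$. For $j\le r$, the $j$th entry of $\Pi C^\top$ is $u_j^\top\Sigma_0v_j=0$.

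For $s>0$, start from $Z_0=s\Pi$ and iterate $Z_{i+1}=A\mathcal{R}(Z_i)A^\top+s\Sigma$. Since $\mathcal{R}$ is monotone and $\mathcal{R}(Z)\preceq Z$, the sequence decreases to a limit $Z\succeq0$. The pair $(X,s\Sigma)$ with $X=\mathcal{R}(Z)$ is feasible. By induction, the first $r$ entries of $Z_iC^\top$ vanish, and the first $r$ rows of $Z_i$ and $\mathcal{R}(Z_i)$ equal those of $s\Pi$. Using $W_1E=0$, we conclude that
\[
\Tr[SX]=s\Tr[S\Pi]=s\Tr[\Lambda_0\Sigma]=s\Tr[W\Sigma].
\]
The objective value is therefore $2\sqrt{s}\,\Psi(\Sigma)$, which is unbounded in $s$.\qed

\end{document}
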